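# Robust Growth-Optimal Causal Strategies for Small, Serially Correlated Returns

Claude

*Autonomous unpublished manuscript*

An investor knows the mean $\mu$ and the spectral density $F$ of the asset returns and wants to maximize the terminal wealth that she can guarantee with probability $1-\epsilon$. Existing solutions are confined to fixed-mix strategies and to a quadratic approximation of the growth rate. We treat true wealth and all causal strategies. We assume a frictionless market with cash, a continuous positive definite $F$, an admissible portfolio with positive mean return, and uniformly small per-period returns. In the small-return limit, and if the leverage constraint is slack, the optimal guarantee over a long horizon $H$ equals $H^{1/4}e^{G_H}$ up to a constant factor, where $G_H$ is the value of a convex program in the portfolio weights alone. If no portfolio constraint binds, the long-run guaranteed growth rate in this limit is $\frac{\epsilon}{2}\max_\omega\mu^\top F(\omega)^{-1}\mu$. Fixed-mix strategies attain this rate only if the return of the tangency portfolio is uncorrelated with all past and future returns. For white noise, under the same assumptions, they lose a factor of exact order $H^{1/4}$, whatever the number of assets.

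*Key words:* growth-optimal portfolio, distributionally robust optimization, value-at-risk, causal strategies, serial correlation, spectral density

## 1. Introduction

An investor who reinvests her capital over many periods would like to know how much wealth she can count on at the end. For a known return distribution and an infinite horizon, the answer is due to Kelly (1956), Breiman (1961) and, under serial dependence, Algoet and Cover (1988). Rujeerapaiboon, Kuhn and Wiesemann (2016), henceforth RKW, posed the question for an investor who has a finite horizon and knows only first and second moments. They maximize the growth rate that is reached with probability $1-\epsilon$ under every distribution with these moments.

Their solution rests on three restrictions: the returns are serially uncorrelated, the strategy is fixed-mix, and the logarithm is replaced by its second-order Taylor polynomial. RKW regarded optimization over all causal strategies as out of reach and conjectured that fixed-mix strategies are nearly optimal. Choi et al. (2016) relaxed the first restriction but kept the other two. They found that a circulant autocorrelation structure shared by all assets matters only through the sum of the autocorrelations.

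This paper removes all three restrictions in the regime of small per-period returns, which is the regime that motivates the Taylor approximation. Some control of extreme returns is needed. Rujeerapaiboon et al. (2018) show that, given only two moments and nonnegative prices, an asset can be worthless with certainty after finitely many periods.

Our results assume a frictionless market with cash, a continuous positive definite spectral density, and an admissible portfolio with positive mean return.

- We determine the best guarantee over all causal strategies. In the small-return limit and with a slack leverage constraint, the guaranteed log-wealth is $G_H+\frac14\log H+O(1)$. The value $G_H$ and strategies that attain this guarantee can be approximated by semidefinite programs whose size, for a given accuracy in the growth rate, does not depend on the horizon.
- We show that a causal investor pays volatility drag only on the *floor* of the spectrum, whereas a fixed-mix investor pays it on the average. Serial correlation of either sign can therefore make fixed-mix strategies exponentially suboptimal.
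- We settle the conjecture of RKW for white noise in the small-return limit. Fixed-mix strategies lose at most $(\frac14\log H+O(1))/H$ in growth rate, and this is sharp when the leverage constraint is slack.
- For a fixed rebalancing interval and a sufficiently wide return bound that excludes bankruptcy, we give an exact variational formula for the long-run guarantee.

Robust Kelly problems with other ambiguity sets are studied by Sun and Boyd (2018) and Li (2023), who optimize expected log-returns. Kardaras and Robertson (2012) maximize asymptotic growth in continuous time when the instantaneous covariance is known. For known distributions, adapting a strategy to a wealth quantile goes back to Browne (1999) and Föllmer and Leukert (1999).

Our strategies combine two known devices. One is the representation of the gain of a linear trading rule as a difference of realized variances (Dao et al. 2016). The other is hedging on a realized-variance clock (Bick 1995). For one asset, the floor is the white noise level of Pisarenko (1973). Our worst-case market uses causal filters that map white noise to white noise, in the spirit of the noncanonical representations of Brownian motion (Jeulin and Yor 1990).

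Section 2 sets up the model, and Section 3 presents the main theorem. Section 4 treats fixed rebalancing intervals, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the trace product, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order. The vector of ones is $\mathbf 1$, and the identity matrix is $\mathbb I$. Frequency integrals run over $[-\pi,\pi]$.

## 2. Robust Growth-Optimal Strategies

The market consists of cash, which earns no interest, and $n$ risky assets. There are $T$ periods of length $\Delta\le1$, so the horizon is $H=T\Delta$. The returns of period $t$ are $r_t\in\mathbb R^n$. A *causal strategy* chooses risky weights $w_t\in\mathcal W\subset\mathbb R^n$ as Borel functions of $r_1,\dots,r_{t-1}$. It is *fixed-mix* if $w_t$ is a constant. Its terminal wealth is
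$$V_T=\prod_{t=1}^T(1+w_t^\top r_t).$$

Let $F$ be a $2\pi$-periodic Hermitian $n\times n$ matrix function with $F(-\omega)=\overline{F(\omega)}$. Put $\Sigma_k=\frac1{2\pi}\int e^{ik\omega}F(\omega)\,d\omega$, $\Sigma=\Sigma_0$ and $\Omega_T=\Omega_T(F)=(\Sigma_{s-t})_{s,t\le T}$. For $z=(z_1,\dots,z_T)$ and $\hat z(\omega)=\sum_tz_te^{-it\omega}$ we have
$$z^\top\Omega_T(F)z=\frac1{2\pi}\int\hat z^*F\hat z\,d\omega. \tag{1}$$

The investor knows that the returns are weakly stationary with mean $\Delta\mu$ and spectral density $\Delta F$, and that no single return exceeds $\rho$ in absolute value. With $\xi_t=(r_t-\Delta\mu)/\sqrt\Delta$ and $\xi=(\xi_1,\dots,\xi_T)$, her ambiguity set is
$$\mathcal P=\left\{\mathbb P:\ \mathbb P\big(r\in[-\rho,\rho]^{nT}\big)=1,\ \ \mathbb E_{\mathbb P}\,\xi=0,\ \ \mathbb E_{\mathbb P}\,\xi\xi^\top=\Omega_T\right\}. \tag{2}$$
The weak sense white noise of RKW corresponds to $F\equiv\Sigma$. The guarantee of a strategy is its worst-case value-at-risk
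$$\mathrm{WVaR}_\epsilon(\log V_T)=\sup\{\ell:\ \mathbb P(\log V_T\ge\ell)\ge1-\epsilon\ \ \forall\,\mathbb P\in\mathcal P\}, \tag{3}$$
where $\epsilon\in(0,1)$. We denote the supremum of (3) over all causal strategies by $L^*$, and the supremum over all fixed-mix strategies by $L^{\rm fix}$.

The *data* $(\mu,F,\mathcal W,\epsilon)$ stay fixed while $H$, $\Delta$ and $\rho$ vary. In particular, lags are counted in rebalancing periods. We make two assumptions.

**(A1)** $F$ is continuous and positive definite.

**(A2)** $\mathcal W$ is compact and convex, has nonempty interior, contains $0$, and contains some $w$ with $w^\top\mu>0$.

## 3. Worst-Case Value-at-Risk of Terminal Wealth

**Definition 1 (Floor Volatility).** The floor volatility of $w\in\mathbb R^n$ is
$$\sigma(w)=\max\{w^\top c:\ c\in\mathbb R^n,\ \ cc^\top\preceq F(\omega)\ \ \forall\omega\}. \tag{4}$$

By (A1), $\sigma$ is a norm. It satisfies $\sigma(w)^2\le w^\top\Sigma w$, with equality for white noise. For one asset, $\sigma(w)^2=w^2\min_\omega F(\omega)$. Define
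$$G_H=\max_{w\in\mathcal W}\ Hw^\top\mu-\sqrt{\tfrac{(1-\epsilon)H}{\epsilon}}\,\big\|F(0)^{1/2}w\big\|-\frac{H}{2\epsilon}\,\sigma(w)^2, \tag{5}$$
and define $G_H^{\rm fix}$ in the same way with $w^\top\Sigma w$ in place of $\sigma(w)^2$. One part of our theorem needs a slack leverage constraint.

**(A3)** There is $\alpha>0$ such that, for all large $H$, some maximizer $w$ of (5) satisfies $(1+\alpha)w\in\mathcal W$.

If $F\succeq\lambda\mathbb I$, every maximizer has $\|w\|\le2\epsilon\|\mu\|/\lambda$. Hence (A3) holds for $\mathcal W=\{w\ge0:\mathbf 1^\top w\le1\}$ whenever $2\epsilon\sqrt n\,\|\mu\|<\lambda$.

**Theorem 1 (Optimal Guarantee).** *Assume (A1) and (A2). There are positive constants $K,C,H_0,\rho_0$ and a function $\psi$ with $\psi(\rho)\to0$ as $\rho\to0$, all depending only on the data, such that the following holds for $H\ge H_0$ and $K\sqrt\Delta\le\rho\le\rho_0$.*

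*(i) $G_H-\psi(\rho)H\ \le\ L^*\ \le\ G_H+\frac14\log H+C+\psi(\rho)H$.*

*(ii) If (A3) also holds, then*
$$\left|L^*-G_H-\tfrac14\log H\right|\le C+\psi(\rho)H .$$

*(iii) $\left|L^{\rm fix}-G_H^{\rm fix}\right|\le\psi(\rho)H$.*

Assertion (iii) is the small-return counterpart of the formulas of RKW and Choi et al. (2016) and serves as a benchmark. The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

The strategies behind the lower bounds come from the following semidefinite program.

**Proposition 1.** *Assume (A1). For $J\ge1$, consider symmetric matrices $A=(A_{ij})_{i,j\le J}$ with $n\times n$ blocks, and let*
$$\sigma_J(w)^2=\min\Big\{\langle A,\Omega_J\rangle:\ A\succeq0,\ \ \sum_jA_{jj}\succeq ww^\top\Big\}. \tag{6}$$
*Then $\sigma_1(w)^2=w^\top\Sigma w$, and $\sigma_J$ decreases to $\sigma$ uniformly on compact sets.*

*Proof.* The dual program maximizes $w^\top Yw$ over $Y\succeq0$ with $\mathbb I\otimes Y\preceq\Omega_J$. Both programs are strictly feasible, so their values agree and are attained. If $w^\top Yw>0$, we may replace $Y$ by $Yww^\top Y/w^\top Yw\preceq Y$. Thus
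$$\sigma_J(w)=\max\{w^\top c:\ \Omega_J(F-cc^\top)\succeq0\}.$$
These compact feasible sets decrease in $J$. By (1) and Fejér's theorem, their intersection is the feasible set of (4). Dini's theorem gives uniform convergence. ∎

With $\sigma_J$ in place of $\sigma$, a Schur complement turns (5) into a semidefinite program whose size depends only on $n$, $J$ and the description of $\mathcal W$. Given a feasible pair $(w,A)$, consider the strategy
$$w_t=w-o_t,\qquad o_t=\sum_{j<i}A_{ij}\,r_{t-i+j}, \tag{7}$$
where $r_t=0$ for $t\le0$. The overlay $o_t$ is small, but it exchanges the volatility drag $\frac12\sum_t(w^\top r_t)^2$ for half the realized variance of a *filtered* return series. Program (6) picks the quietest admissible filter. This accounts for $G_H$.

The factor $H^{1/4}$ has a geometric origin. With probability about $1-\epsilon$, the cumulative return and the filtered variance lie inside a parabola. Strategy (7) secures $e^{G_H}$ on an entire tangent half-plane. In effect it pays for a stretch of length $H^{1/2}$ of the tangent line, although only a stretch of length $H^{1/4}$ is close to the parabola. Adapting the leverage saves the difference.

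For the upper bound, we construct a market in which only the floor noise is active. Its volatility reacts to past returns so that the log-wealth of the optimal mix stays within $O(1)$ of $G_H$, without adding second moments. Its cumulative return is confined to a window of width $H^{1/4}$, and a causal investor can gain only a factor $O(H^{1/4})$ from this predictability. A reweighting lemma then removes all paths on which she is lucky while preserving the moment bounds.

**Corollary 1 (Long-Term Investors).** *Assume (A1) and (A2), and let $H\to\infty$ and $\rho\to0$ in any manner with $\rho\ge K\sqrt\Delta$. Then*
$$\frac{L^*}{H}\to g=\max_{w\in\mathcal W}\ w^\top\mu-\frac{\sigma(w)^2}{2\epsilon},\qquad \frac{L^{\rm fix}}{H}\to g^{\rm fix}=\max_{w\in\mathcal W}\ w^\top\mu-\frac{w^\top\Sigma w}{2\epsilon}.$$
*If $\mathcal W$ contains an unconstrained maximizer of each problem, then*
$$g=\frac\epsilon2\,\max_\omega\ \mu^\top F(\omega)^{-1}\mu,\qquad g^{\rm fix}=\frac\epsilon2\,\mu^\top\Sigma^{-1}\mu, \tag{8}$$
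*and $g=g^{\rm fix}$ if and only if $\Sigma_k\Sigma^{-1}\mu=0$ for all $k\ne0$.*

*Proof.* The limits follow from Theorem 1. Since $cc^\top\preceq F(\omega)$ is equivalent to $c^\top F(\omega)^{-1}c\le1$, the squared dual norm of $\sigma$ is $\max_\omega c^\top F(\omega)^{-1}c$. This gives (8). With $q(\omega)=\mu-F(\omega)\Sigma^{-1}\mu$ we have
$$\frac1{2\pi}\int\mu^\top F^{-1}\mu\,d\omega-\mu^\top\Sigma^{-1}\mu=\frac1{2\pi}\int q^*F^{-1}q\,d\omega .$$
So $g=g^{\rm fix}$ forces $q\equiv0$, which is the stated condition. Conversely, $q\equiv0$ gives $F^{-1}\mu\equiv\Sigma^{-1}\mu$. ∎

For one asset with autocorrelations $a^{|k|}$, formula (8) gives $g/g^{\rm fix}=(1+|a|)/(1-|a|)$. An autocorrelation of $\pm0.2$ thus raises the guaranteed growth rate by one half. Note also that $g$ vanishes with $\mu$: autocorrelation lowers the guaranteed cost of volatility but is not itself a source of guaranteed profit.

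**Corollary 2 (White Noise).** *Assume (A1)–(A3), $F\equiv\Sigma$ and $H\ge H_0$. As $\rho\to0$ with $\rho\ge K\sqrt\Delta$, all limit points of $L^*-L^{\rm fix}$ lie within $C$ of $\frac14\log H$.*

*Proof.* In this case $G_H=G_H^{\rm fix}$. ∎

**Remark 1 (Fully Invested Portfolios).** RKW take $\mathcal W$ to be a polyhedral subset of the probability simplex. The proofs of (iii) and of the upper bound in (i) use only that $\mathcal W$ is compact and convex and that the maximizers stay away from $0$. The white noise bound $L^*-L^{\rm fix}\le\frac14\log H+C+2\psi(\rho)H$ therefore holds for these sets too.

## 4. Extensions

The long-run guarantee can also be characterized without letting the returns shrink. Fix $\Delta$ and $\rho$. Let $\mathcal S$ be the set of stationary laws of processes $(r_t)_{t\in\mathbb Z}$ in $[-\rho,\rho]^n$ under which, for every $J$, the second-moment matrix of $(\xi_1,\dots,\xi_J)$ is at most $\Omega_J/\epsilon$. For $\mathbb Q\in\mathcal S$, let
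$$W(\mathbb Q)=\sup_\pi\ \mathbb E_{\mathbb Q}\log(1+\pi^\top r_0),$$
where $\pi$ ranges over the continuous $\mathcal W$-valued functions of finitely many past returns. This is the optimal growth rate of Algoet and Cover (1988) in the market $\mathbb Q$.

**Theorem 2 (Fixed Rebalancing Interval).** *Assume (A1), (A2), $\rho\ge K\sqrt\Delta$, and $1+w^\top r>0$ on $\mathcal W\times[-\rho,\rho]^n$. Then*
$$\lim_{T\to\infty}L^*/T=\min_{\mathbb Q\in\mathcal S}W(\mathbb Q).$$
*If $F\equiv\Sigma$, then $L^{\rm fix}/T$ has the same limit.*

The proof is given in Appendix D.

## 5. Conclusions

In the formula of RKW, the covariance matrix measures both the uncertainty of the cumulative return and the volatility drag. For small returns and causal strategies these roles separate. The first is played by $F(0)$ and the second by the floor of the spectrum. Beyond this effect, adaptivity is worth at most a factor of order $H^{1/4}$, and exactly that order when the leverage constraint is slack. We have not identified the constant term in Theorem 1 or the decay rate of $\psi$. Transaction costs and estimation errors in $F$ are also left open.

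## Appendix A: Auxiliary Results

In the proof of Theorem 1 we fix a small $\delta>0$ and establish each bound, with $C\delta$ in place of $\psi(\rho)$, for all sufficiently small $\rho$. This suffices because the constants $C$, $K$ and $H_0$ depend only on the data and not on $\delta$. The symbol $o(1)$ denotes a term that, for fixed $\delta$, vanishes as $\rho\to0$, uniformly in $H\ge H_0$, in $\Delta\le(\rho/K)^2$ and in the strategy. In particular, $1/T=o(1)$.

By (A2), $G_H\ge G_H^{\rm fix}\ge H/C$ for large $H$. The maximizers of both programs therefore satisfy $\|w\|\ge1/C$, and this remains true if $\epsilon$ is increased.

The realization problem in the next lemma is the subject of the preprint arXiv:2612.49548, which also uses a Gaussian density with a cutoff; see also Ball and Prodromou (2009). We claim no novelty for the lemma and include a proof for completeness.

**Lemma 1.** *Every $N\times N$ matrix with $0\preceq Y\preceq\mathbb I$ is the covariance matrix of a centered random vector in $[-11,11]^N$.*

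*Proof.* First let $Y\succ0$. On $(-\pi,\pi)^N$ consider the density $e^{-\Phi}$ proportional to $e^{-x^\top Y^{-1}x/2}\prod_i\cos^2(x_i/2)$. Then
$$\nabla^2\Phi=Y^{-1}+\tfrac12\operatorname{diag}\big(\cos^{-2}(x_i/2)\big).$$
The Brascamp–Lieb inequality gives $\operatorname{Cov}(x)\preceq Y$. The density and its gradient vanish on the boundary, so the Cramér–Rao inequality gives $\operatorname{Cov}(x)\succeq(\mathbb E\nabla^2\Phi)^{-1}$.

By Prékopa's theorem, $x_i$ has a density $f(x_i)\cos^2(x_i/2)$ with $f$ even and log-concave. Both factors decrease in $|x_i|$, so Chebyshev's integral inequality yields $\mathbb E\cos^{-2}(x_i/2)=\int_{-\pi}^{\pi} f\le2$. Hence $\mathbb E\nabla^2\Phi\preceq2Y^{-1}$, and $Y/2\preceq\operatorname{Cov}(x)\preceq Y$. A weak limit provides such a vector in $[-\pi,\pi]^N$ for singular $Y$ as well.

The remainder $Y-\operatorname{Cov}(x)$ lies between $0$ and $\mathbb I/2$. Rescale it, repeat the construction, and add the resulting independent vectors. The sum has covariance $Y$ and entries bounded by $\pi\sum_{j\ge0}2^{-j/2}<11$. ∎

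In particular, $\mathcal P\neq\emptyset$ if $K$ is large.

**Lemma 2.** *Let $K$ be large and $\epsilon<\hat\epsilon\le(1+\epsilon)/2$. Let $\mathbb Q$ be a return distribution on $[-\rho,\rho]^{nT}$, put $\bar\xi=\mathbb E_{\mathbb Q}\xi$, and suppose that*
$$\hat\epsilon\operatorname{Cov}_{\mathbb Q}(\xi)+\frac{\hat\epsilon}{1-\hat\epsilon}\,\bar\xi\bar\xi^\top\preceq\kappa\,\Omega_T\quad\text{for some }\kappa<\hat\epsilon/\epsilon. \tag{9}$$
*If a strategy satisfies $\log V_T\le\ell$ almost surely under $\mathbb Q$, then its guarantee (3) is at most $\ell$.*

*Proof.* Put $\epsilon'=\hat\epsilon/\max\{\kappa,1\}>\epsilon$. The matrix
$$Y=\Omega_T-\epsilon'\operatorname{Cov}_{\mathbb Q}(\xi)-\frac{\epsilon'}{1-\epsilon'}\bar\xi\bar\xi^\top$$
is positive semidefinite. As $\|\Omega_T\|\le C$, we get $\|Y\|\le C$ and $\|\bar\xi\|\le C$. Lemma 1 provides a distribution $\mathbb Q_1$ under which $\xi$ has mean $-\epsilon'\bar\xi/(1-\epsilon')$, covariance $Y/(1-\epsilon')$ and entries bounded by $C$. The mixture $\epsilon'\mathbb Q+(1-\epsilon')\mathbb Q_1$ belongs to $\mathcal P$ and gives $\{\log V_T\le\ell\}$ a probability above $\epsilon$. ∎

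**Lemma 3.** *Let $\Phi\succeq0$ be a bounded spectral density that is continuous at $0$. Let $u\in\mathbb R^T$, extended by zeros, satisfy $\|u\|\le1$. Then $uu^\top\otimes\Phi(0)\preceq\Omega_T(\Phi)+\kappa\mathbb I$, where $\kappa\to0$ as $\sum_{t\in\mathbb Z}(u_{t+1}-u_t)^2\to0$. The rate depends only on the bound on $\Phi$ and its modulus of continuity at $0$.*

*Proof.* Write $\sum_tu_tz_t=\frac1{2\pi}\int\overline{\hat u}\,\hat z\,d\omega$. The Cauchy–Schwarz inequality and (1) give
$$\Big\|\Phi(0)^{1/2}\sum_tu_tz_t\Big\|\le\big(z^\top\Omega_T(\Phi)z\big)^{1/2}+\|z\|\Big(\frac1{2\pi}\int|\hat u|^2\,\big\|\Phi(\omega)^{1/2}-\Phi(0)^{1/2}\big\|^2d\omega\Big)^{1/2}.$$
The last integral tends to zero, because $\frac1{2\pi}\int|\hat u|^2|1-e^{i\omega}|^2d\omega=\sum_t(u_{t+1}-u_t)^2$ forces the mass of $|\hat u|^2$ towards $0$. Squaring proves the claim. ∎

**Lemma 4 (Reweighting).** *There is an absolute constant $q_0>0$ with the following property. Let $\eta_1,\dots,\eta_T$ be martingale differences on a finite probability space, with $|\eta_t|\le2$ and conditional variances at least $1/4$. Then every event of probability above $1-q_0$ supports a distribution under which all $\eta_t$ and all $\eta_s\eta_t$ with $s<t$ have mean zero.*

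*Proof.* Suppose that an event supports no such distribution. By separation, some polynomial
$$P=\sum_t\Big(\beta_t+\sum_{s<t}\beta_{st}\eta_s\Big)\eta_t$$
is strictly positive on it. We have $\mathbb EP=0$, and orthogonality of martingale differences gives $\|P\|_{L^2}\ge\|\beta\|/4$.

The inequalities of Burkholder and Minkowski give $\|\sum_t D_t\|_{L^4}^2\le C\sum_t\|D_t\|_{L^4}^2$ for martingale differences $D_t$, with an absolute $C$. Applying this twice yields $\|P\|_{L^4}\le C\|\beta\|$. Finally, $\|P\|_{L^2}^3\le\|P\|_{L^1}\|P\|_{L^4}^2$ and
$$\tfrac12\|P\|_{L^1}=\mathbb EP^-\le\|P\|_{L^2}\Pr(P<0)^{1/2}.$$
So $\Pr(P<0)$ is at least an absolute constant $q_0$, and the event has probability at most $1-q_0$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

Let $w\in\mathcal W$, and let $A$ solve (6), so that $\operatorname{Tr}A\le C$. Put
$$\mathbf r_t=(r_{t-J+1},\dots,r_t),\qquad X_t=\sum_{u\le t}w^\top r_u,\qquad\tau_t=\sum_{u\le t}\mathbf r_u^\top A\,\mathbf r_u .$$

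**Lemma 5.** *Let $\varphi(x,\tau)$ be a smooth function on $\mathbb R\times[0,\bar\tau]$ with $\varphi(0,0)=0$, whose derivatives of orders one to three are bounded by $C$, and such that*
$$\Gamma:=\varphi_{xx}+\varphi_x^2=-2\varphi_\tau\ge0 .$$
*Let $w_t=\varphi_xw-\Gamma o_t$, where $o_t$ is as in (7) and the coefficients are evaluated at $(X_{t-1},\tau_{t-1})$. For small $\rho$, every path with $\tau_T\le\bar\tau$ satisfies*
$$\log V_T\ge\varphi(X_T,\tau_T)-C_J\,\rho\Big(1+\sum_t\|r_t\|^2\Big),$$
*where $C_J$ depends only on $J$ and the data.*

*Proof.* Define
$$P_{i,u}=r_u^\top A_{ii}r_u+2\sum_{j<i}r_u^\top A_{ij}r_{u-i+j},\qquad\Theta_t=\sum_{i=1}^J\ \sum_{u=t-J+i+1}^tP_{i,u}.$$
Then $|\Theta_t|\le C_J\|\mathbf r_t\|^2$, and the constraint in (6) gives
$$\mathbf r_t^\top A\,\mathbf r_t=\sum_iP_{i,t-J+i}=\sum_iP_{i,t}-(\Theta_t-\Theta_{t-1})\ge(w^\top r_t)^2+2o_t^\top r_t-(\Theta_t-\Theta_{t-1}).$$
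By Taylor's theorem, and up to an error of at most $C_J\rho\|\mathbf r_t\|^2$, the log-return of period $t$ exceeds the increment of $\varphi(X_t,\tau_t)$ by
$$\tfrac12\Gamma\left[\mathbf r_t^\top A\,\mathbf r_t-(w^\top r_t)^2-2o_t^\top r_t\right]\ge-\tfrac12\Gamma\,(\Theta_t-\Theta_{t-1}).$$
Since $\Gamma$ is bounded and changes by at most $C_J\rho$ per period, summation by parts completes the proof. ∎

If $\tau_t$ ever exceeds $\bar\tau$, the strategy holds cash from then on.

**Admissibility.** Let $w^*$ maximize (5), and fix an interior point $w^\circ$ of $\mathcal W$. For (ii), take $w^*$ and $\alpha\le1/8$ as in (A3). For (i), take $\alpha=0$. Put
$$w=(1-\delta)w^*+\delta w^\circ/(1+\alpha).$$
Since $0\in\mathcal W$, the points $\lambda w$ with $|\lambda-1|\le\alpha$ have distance at least $\delta/C$ from the complement of $\mathcal W$. As $\|o_t\|\le C_J\rho$, the strategy of Lemma 5 is admissible for small $\rho$ whenever $|\varphi_x-1|\le\alpha$.

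**The parabola.** By Proposition 1, choose $J$ with $\sigma_J^2\le\sigma^2+\delta/2$ on $\mathcal W$. Under every $\mathbb P\in\mathcal P$, we then have $\mathbb E\tau_T\le H(\sigma(w)^2+\delta)$ for small $\rho$. By Fejér's theorem, $X_T$ has variance $\varsigma^2=H(w^\top F(0)w+o(1))$. With $\check\epsilon=\epsilon-\delta$, put
$$x_*=Hw^\top\mu-\varsigma\sqrt{\frac{1-\check\epsilon}{\check\epsilon}},\qquad\tau_*=\frac{H(\sigma(w)^2+\delta)}{\check\epsilon},\qquad D=\frac{\varsigma}{\sqrt{\check\epsilon(1-\check\epsilon)}} .$$
Then $x_*-\tau_*/2\ge G_H-C\delta H$, $\tau_*\ge H/C$ and $1\le D\le C\sqrt H$.

A direct calculation gives $\mathbb E(X_T-x_*-D)^2=\check\epsilon D^2$. Two applications of Markov's inequality show that, with probability at least $1-\check\epsilon-\delta=1-\epsilon$,
$$\tau_T+\frac{(X_T-x_*-D)^2}{D}\le\tau_*+D\qquad\text{and}\qquad\sum_t\|r_t\|^2\le\frac{CH}{\delta}. \tag{10}$$
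On this event the error in Lemma 5 is $o(1)H$. With $p=X_T-x_*$, the first inequality in (10) reads
$$\gamma:=(X_T-\tau_T/2)-(x_*-\tau_*/2)\ge\frac{p^2}{2D}. \tag{11}$$

**Assertions (i) and (iii).** The choice $\varphi=x-\tau/2$ and $\bar\tau=\infty$ gives strategy (7), and (11) proves the lower bound in (i). For (iii), repeat the argument with $J=1$, $A=ww^\top$ and a maximizer $w$ for $G_H^{\rm fix}$. Then $o_t=0$, so the strategy is fixed-mix.

**Assertion (ii).** By (A3), the objective of (5) is stationary at $w^*$ along the ray through $w^*$. Hence $|x_*-\tau_*|\le C\delta H$.

Let $f(z)=1/\cosh(\alpha z)$ and $\Psi(z,u)=\mathbb Ef(z+\sqrt u\,\zeta)$, where $\zeta$ is standard normal. Set $\bar\tau=\tau_*+5D$ and
$$\varphi(x,\tau)=x-\frac\tau2+\log\frac{\Psi(x-\tau,\bar\tau-\tau)}{\Psi(0,\bar\tau)} .$$
The function $e^\varphi$ solves the backward heat equation, which is the equation required in Lemma 5. The bounds $|f'|\le\alpha f$, $|f''|\le\alpha^2f$ and $|f^{(j)}|\le Cf$ for $j\le6$ are inherited by $\Psi$. So the derivatives of $\varphi$ of orders one to three are bounded, $|\varphi_x-1|\le\alpha$, and $\Gamma\ge1-2\alpha-\alpha^2>0$.

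We use three further properties of $\Psi$. The function $\log\Psi$ is $\alpha$-Lipschitz in $z$. Since $f$ is even, $\Psi(z,u)\ge e^{-z^2/(2u)}\Psi(0,u)$. For $u\ge1$ we have $1/C\le\sqrt u\,\Psi(0,u)\le C$.

On the event (10), put $u=\bar\tau-\tau_T=5D+2\gamma-2p$. Then (10) and (11) give $4D\le u\le6D+4\gamma$, and $X_T-\tau_T=(x_*-\tau_*)+2\gamma-p$. Therefore
$$\begin{aligned}\varphi(X_T,\tau_T)&\ge G_H+\gamma-2\alpha\gamma-\frac{p^2}{2u}+\frac12\log\frac{\bar\tau}{u}-C-C\delta H\\&\ge G_H+\frac\gamma2-\frac12\log(6+4\gamma)+\frac12\log\frac{\bar\tau}{D}-C-C\delta H .\end{aligned}$$
Since $\gamma\ge0$ and $\bar\tau/D\ge\sqrt H/C$, this is at least $G_H+\frac14\log H-C-C\delta H$. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 1

Put $\hat\epsilon=\epsilon+\delta$. For $w\ne0$, define
$$b=\frac{F(0)w}{\|F(0)^{1/2}w\|},\qquad m=\mu-\sqrt{\frac{1-\hat\epsilon}{\hat\epsilon H}}\;b,$$
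so that $bb^\top\preceq F(0)$. All returns constructed below are bounded by $C\sqrt\Delta$, and hence by $\rho$ if $K$ is large. Since $\Omega_T\succeq\mathbb I/C$, condition (9) holds for small $\rho$ whenever its left side is at most $\Omega_T+o(1)\mathbb I$.

### C.1. Fixed-Mix Strategies

The strategy $w=0$ guarantees $0\le G_H^{\rm fix}$, so let $w\ne0$. Put $I=\{\omega:\delta\le|\omega|\le\pi-\delta\}$ and
$$s^2=\frac1{2\pi}\int_Iw^\top Fw\,d\omega\ge w^\top\Sigma w-C\delta .$$
Draw $\omega\in I$ with density proportional to $w^\top F(\omega)w$, draw an independent uniform phase $\phi$, and set
$$z_t=\sqrt2\,s\operatorname{Re}\frac{e^{i(\omega t+\phi)}F(\omega)w}{w^\top F(\omega)w},\qquad r_t=\Delta m+\sqrt{\Delta/\hat\epsilon}\;z_t .$$
The process $z$ is centered, with spectral density $F_w=1_I\,Fww^\top F/w^\top Fw\preceq F$. The left side of (9) equals $\Omega_T(F_w)+uu^\top\otimes bb^\top$ with $u=\mathbf 1/\sqrt T$. By Lemma 3, applied to $F-F_w$, it is at most $\Omega_T+o(1)\mathbb I$.

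Since $w^\top z_t=\sqrt2s\cos(\omega t+\phi)$, the sums $\sum_tw^\top z_t$ and $\sum_t((w^\top z_t)^2-s^2)$ are bounded by $C/\delta$. Thus, on every path,
$$\log V_T=H\Big(w^\top m-\frac{s^2}{2\hat\epsilon}+o(1)\Big)\le G_H^{\rm fix}+C\delta H .$$
Lemma 2 completes the proof of (iii). ∎

### C.2. A Causal Filter

Let $0<h\le1/4$, let $M\ge1$ be an integer, and put
$$\ell_t=M+(T-t)h,\qquad p_t=\frac{\ell_t^{1/8}}{\sqrt h},\qquad\theta_t=\frac{2p_t}{p_t^2+1},\qquad\nu_t=\frac{p_t^2-1}{p_t^2+1}.$$
Define a linear map $y=Ue$ on $\mathbb R^T$ by $x_0=0$ and the rotations
$$y_t=\nu_te_t-\theta_tx_{t-1},\qquad x_t=\theta_te_t+\nu_tx_{t-1}. \tag{12}$$
The next lemma shows that $U$ is a contraction that nearly reverses the sign of constant sequences.

**Lemma 6.** *The following statements hold with absolute constants $C$.*

*(a) $\|U\|\le1$, and each $x_t$ is a linear form in $e$ of norm at most $1$.*

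*(b) $|\theta_tx_{t-1}|\le5\|e\|_\infty$.*

*(c) $\chi=-U\mathbf 1$ satisfies $\|\chi\|_\infty\le6$, $|\chi_{t+1}-\chi_t|\le Ch$ and $h\|\mathbf 1-\chi\|_1\le2\ell_0^{1/4}$.*

*(d) $h\|\mathbf 1+U^\top\mathbf 1\|^2\le CM^{1/4}$.*

*Proof.* Claim (a) follows from $\theta_t^2+\nu_t^2=1$. For the other claims we use
$$\theta_t=p_t(1-\nu_t),\quad p_t\theta_t=1+\nu_t,\quad\frac1{p_t}\le\theta_t\le\frac2{p_t},\quad0\le p_{t-1}-p_t\le\frac{\sqrt h}{8\ell_t^{7/8}}\le\frac1{8p_t}.$$

If $\|e\|_\infty\le1$ and $|x_{t-1}|\le2p_{t-1}$, then $|x_t|\le2p_t-\theta_t+1/(4p_t)\le2p_t$. Induction gives $|x_t|\le2p_t$ for all $t$, and (b) follows.

For $e=\mathbf 1$, put $D_t=p_t-x_{t-1}$. Then
$$1-\chi_t=\theta_tD_t,\qquad D_1=p_1,\qquad D_{t+1}=\nu_tD_t+p_{t+1}-p_t .$$
Telescoping gives $\sum_t(1-\nu_t)|D_t|\le2p_1$, so $\|\mathbf 1-\chi\|_1\le2p_1^2$. Moreover, $|D_t|\le4p_t$, $|D_{t+1}-D_t|\le C/p_t$ and $|\theta_{t+1}-\theta_t|\le C/p_t^3$. Together with (b), this proves (c).

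We have $U_{tt}=\nu_t$ and $U_{tu}=-\theta_t\theta_u\prod_{u<i<t}\nu_i$ for $u<t$. So $U^\top$ is the same filter run backwards in time. Hence $(\mathbf 1+U^\top\mathbf 1)_t=\theta_tD_t'$, where $D_T'=p_T$ and $D_{t-1}'=\nu_tD_t'+p_{t-1}-p_t$. By convexity,
$$(D_{t-1}')^2\le\nu_t(D_t')^2+\frac{(p_{t-1}-p_t)^2}{1-\nu_t}\le\nu_t(D_t')^2+\ell_t^{-3/2}.$$
As $\theta_t^2\le2(1-\nu_t)$, telescoping bounds the left side of (d) by $2hp_T^2+2h\sum_t\ell_t^{-3/2}\le CM^{1/4}$. ∎

### C.3. Causal Strategies

Fix an arbitrary causal strategy $(w_t)$.

**Step 1: Optimality conditions.** Let $w$ maximize (5) with $\hat\epsilon$ in place of $\epsilon$, and let $\hat G\le G_H+C\delta H$ be the optimal value. The subgradients of $\sigma$ at $w$ are the maximizers in (4). After rescaling such a subgradient, we obtain $c\in\mathbb R^n$ with $\hat\epsilon\,cc^\top\preceq F(\omega)$ for all $\omega$, with $s:=w^\top c=\sigma(w)/\sqrt{\hat\epsilon}$, and with
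$$(w'-w)^\top(m-sc)\le0\quad\forall w'\in\mathcal W,\qquad\hat G=H(w^\top m-s^2/2). \tag{13}$$
Note that $1/C\le s\le C$. Put $h=s^2\Delta$ and $R=Th=s^2H$. We use the filter (12) with an absolute constant $M$ chosen in Step 3. We take $H_0$ so large that $R\ge M^2$.

**Step 2: The market.** Let $k_t=T/\sqrt R+T-t$. We generate $e_1,\dots,e_T$ recursively, with $x_t$ and $y_t$ given by (12) and $S_t=\sum_{u\le t}e_u$. Given the past:

- let $v_t-1$ be $-\theta_tx_{t-1}/\sqrt h$, truncated to absolute value at most $\frac12\ell_t^{-1/16}$;
- let $a_t$ be $-S_{t-1}/k_{t-1}$, truncated to absolute value at most $\sqrt h\,R^{-1/8}$;
- draw $e_t\in\{\pm\sqrt{v_t}\}$ with conditional mean $a_t$.

Call the resulting law $\mathbb Q$. The innovations $\eta_t=e_t-a_t$ satisfy the assumptions of Lemma 4, and their conditional variances are at most $3/2$. With $\beta=1/(1+\sqrt R)$, define the returns
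$$r_t=\Delta m_t+\sqrt\Delta\,c\,y_t,\qquad m_t=\mu-\sqrt{\frac{(1-\beta)(1-\hat\epsilon)}{\hat\epsilon H}}\;\chi_t\,b .$$
Lemma 6(c) gives
$$\Delta\sum_t\|m_t-m\|\le CH^{-1/2}\big(R^{1/4}+\beta H\big)\le C. \tag{14}$$

Let $E$ be the event that neither truncation is ever active. As long as $a_t$ is not truncated, we have $S_t/k_t=S_{t-1}/k_{t-1}+\eta_t/k_t$. On $E$, therefore, $a_t$ equals
$$a_t'=-\sum_{u<t}\eta_u/k_u,$$
and $e=B\eta$ for the linear map $B\eta=\eta+a'$. For this linear recursion and any input $\eta$,
$$S_t^2/k_t-S_{t-1}^2/k_{t-1}=(1+1/k_t)\eta_t^2-e_t^2 .$$
Summing over $t$ yields
$$\|B\eta\|^2+\frac{(\mathbf 1^\top B\eta)^2}{k_T}=\sum_t\Big(1+\frac1{k_t}\Big)\eta_t^2\qquad\forall\eta\in\mathbb R^T. \tag{15}$$

**Step 3: Truncation is unlikely.** We have $\mathbb E(a_t')^2\le3/(2k_t)$ and $1/k_T=h/\sqrt R$. By Doob's maximal inequality, some $a_t$ is truncated with probability at most $\frac32R^{-1/4}$.

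Split $x=x^a+x^\eta$ according to $e=a+\eta$. By Lemma 6(b),
$$|\theta_tx_{t-1}^a|/\sqrt h\le5R^{-1/8}\le\tfrac14\ell_t^{-1/16}$$
for large $R$. So $v_t$ is not truncated if $|x_{t-1}^\eta|\le\frac18\ell_t^{1/16}$.

Let $\Pi_t=\prod_{u\le t}\nu_u$, so that $x_t^\eta/\Pi_t$ is a martingale. For an integer $j\ge M$, consider the block of times with $j\le\ell_t<j+1$, and let $t'$ be its last element. The block has at most $1/h+1$ elements and $\nu_t\ge1-2h$. Hence $\Pi_{t-1}/\Pi_{t'}$ is bounded on the block by an absolute constant. By Lemma 6(a), the coefficients of the martingale $\Pi_{t'}x_t^\eta/\Pi_t$, $t\le t'$, have squares summing to at most $1$.

The maximal Azuma–Hoeffding inequality now bounds the probability that some $v_t$ in the block is truncated by $2\exp(-j^{1/8}/C)$, with an absolute $C$. This is summable in $j$. Choosing first $M$ and then $H_0$ large, we obtain $\mathbb Q(E)\ge1-q_0/2$.

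**Step 4: The investor's wealth.** Put $\lambda_t=w_t^\top c$. On $E$ we have $e_t^2=v_t$ and $y_t=e_t+\sqrt h\,(v_t-1)+O(h)$. Up to an error $O(\Delta^{3/2}+\Delta\|m_t-m\|)$, the log-return of period $t$ is therefore
$$\Delta w_t^\top(m-sc)+\sqrt\Delta\,\lambda_te_t+\Delta\big(s\lambda_t-\tfrac12\lambda_t^2\big)v_t .$$
By (13), and up to a further error $O(\Delta^{3/2})$, this is at most
$$\Delta\big(w^\top m-\tfrac12s^2\big)+\tfrac{\sqrt h}2(e_t+y_t)+\log\big(1+\sqrt\Delta(\lambda_t-s)e_t\big).$$
Summing and using (14), we find on $E$ that
$$\log V_T\le\hat G+Z+\log N+C+o(1)H, \tag{16}$$
where
$$Z=\tfrac{\sqrt h}2(\mathbf 1+U^\top\mathbf 1)^\top B\eta,\qquad N=\prod_t\big(1+\sqrt\Delta(\lambda_t-s)e_t\big).$$
By (15), $\|B\|^2\le2$. Lemma 6(d) thus gives $\mathbb EZ^2\le C$.

If the signs of the $e_t$ were fair coin tosses, $N$ would have mean $1$. The density of $\mathbb Q$ with respect to that law is $\Lambda=\prod_t(1+a_te_t/v_t)>0$. Hence $\mathbb E_{\mathbb Q}(N/\Lambda)=1$. Expanding the logarithm gives, on $E$,
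$$\log\Lambda=\sum_t\frac{a_t\eta_t+a_t^2/2}{v_t}+o(1)H=\frac12\sum_t(e_t^2-\eta_t^2)+Z'+o(1)H,$$
where
$$Z'=\sum_t\Big(\frac1{v_t}-1\Big)\Big(a_t'\eta_t+\tfrac12(a_t')^2\Big).$$

Since $hk_t\ge\ell_t$, we have
$$\sum_t\ell_t^{-1/16}/k_t\le h\sum_t\ell_t^{-17/16}\le C. \tag{17}$$
Recall that $|1/v_t-1|\le\ell_t^{-1/16}$ and $\mathbb E(a_t')^2\le3/(2k_t)$. By (17), the martingale part of $Z'$ has variance at most $C$, and the rest has expected absolute value at most $C$. So $\mathbb E|Z'|\le C$.

Next, $\eta_t^2\le1+\ell_t^{-1/16}+C\sqrt h$ and $\sum_t1/k_t\le\log(1+\sqrt R)+1$. By (15) and (17), on $E$,
$$\frac12\sum_t(e_t^2-\eta_t^2)\le\frac12\sum_t\frac{\eta_t^2}{k_t}\le\frac14\log H+C+o(1)H .$$
By Markov's inequality, each of $Z$, $Z'$ and $\log(N/\Lambda)$ exceeds a large constant $C$ with probability at most $q_0/8$. In view of (16), there is an event $E'\subset E$ with $\mathbb Q(E')>1-q_0$ on which
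$$\log V_T\le G_H+\tfrac14\log H+C+C\delta H. \tag{18}$$

**Step 5: The moments.** Lemma 4 provides a law $\mathbb Q'$ on $E'$ with $\mathbb E'\eta_t=0$ and $\mathbb E'\eta_u\eta_t=0$ for $u<t$. On $E$, both $v_t-1$ and $a_t$ are linear forms in $\eta_1,\dots,\eta_{t-1}$, and $\eta_t^2=v_t-2a_t\eta_t-a_t^2$. Hence $\mathbb E'\eta_t^2\le1$, and so $\mathbb E'\eta\eta^\top\preceq\mathbb I$.

Identity (15) implies
$$BB^\top\preceq\Big(1+\frac1{k_T}\Big)\Big(\mathbb I+\frac{\mathbf 1\mathbf 1^\top}{k_T}\Big)^{-1}\preceq(1+o(1))\,\mathbb I-(1-\beta)\frac{\mathbf 1\mathbf 1^\top}{T}.$$
Put $u=\chi/\sqrt T$. Under $\mathbb Q'$, the vector $y=UB\eta$ is centered, and
$$\mathbb E'yy^\top\preceq(1+o(1))\mathbb I-(1-\beta)uu^\top.$$
Using $bb^\top\preceq F(0)$ and $\hat\epsilon cc^\top\preceq F(0)$, we bound the left side of (9) for $\mathbb Q'$:
$$\mathbb E'yy^\top\otimes\hat\epsilon cc^\top+(1-\beta)\,uu^\top\otimes bb^\top\ \preceq\ \mathbb I\otimes\hat\epsilon cc^\top+uu^\top\otimes\big(F(0)-\hat\epsilon cc^\top\big)+o(1)\mathbb I .$$
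By Lemma 6, $\|u\|\le1$ and $\sum_{t\in\mathbb Z}(u_{t+1}-u_t)^2\le C(h^2+1/T)=o(1)$. Lemma 3, applied to $F-\hat\epsilon cc^\top\succeq0$, bounds the right side by $\Omega_T+o(1)\mathbb I$.

Thus $\mathbb Q'$ satisfies (9), and (18) holds $\mathbb Q'$-almost surely. Lemma 2 proves the upper bounds in (i) and (ii). ∎

## Appendix D: Proof of Theorem 2

In this appendix, constants may depend on $\Delta$ and $\rho$, and $o(1)$ refers to $T\to\infty$.

**Lower bound.** The set $\mathcal S$ is nonempty, convex and weakly compact. The expression $\mathbb E_{\mathbb Q}\log(1+\pi^\top r_0)$ is continuous and affine in $\mathbb Q$ and concave in $\pi$. So $W$ attains its minimum. Let $\gamma<\min_{\mathcal S}W$. By Fan's minimax theorem, a single rule $\pi$ satisfies $\mathbb E_{\mathbb Q}\log(1+\pi^\top r_0)>\gamma$ for all $\mathbb Q\in\mathcal S$. Use this rule in every period.

Suppose that, for infinitely many $T$, some $\mathbb P\in\mathcal P$ gives $\{\log V_T<\gamma T\}$ a probability above $\epsilon$. Conditionally on this event, $\xi$ has second moments at most $\Omega_T/\epsilon$. Pad the returns with zeros and move the time origin to a uniformly random period. Any weak limit point $\mathbb Q$ of the resulting laws is stationary, belongs to $\mathcal S$ and satisfies $\mathbb E_{\mathbb Q}\log(1+\pi^\top r_0)\le\gamma$. This contradiction shows that $L^*\ge\gamma T$ for large $T$.

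**Upper bound.** Fix $\mathbb Q\in\mathcal S$ and $\lambda\in(0,1)$. Since $\mathbb E_{\mathbb Q}\|\sum_{t\le J}\xi_t\|^2\le CJ$ for all $J$, the $\xi_t$ are centered. By (A1), we can choose $J$ so that the $J$th Fejér mean of $F$ satisfies $F_J\preceq F/\lambda$.

Concatenate independent copies of $(\xi_1,\dots,\xi_J)$ with a uniformly random offset, and multiply the sequence by $\lambda$. The resulting returns lie in $[-\rho,\rho]^n$. The second-moment matrix of the new $\xi$ is at most
$$\lambda^2\Omega_T(F_J)/\epsilon\preceq\lambda\Omega_T/\epsilon .$$

Consider any causal strategy. Given the offset and the past, its expected log-return at position $j+1$ of a block is at most
$$\max_{w\in\mathcal W}\mathbb E_{\mathbb Q}\big[\log(1+w^\top r_{j+1})\mid r_1,\dots,r_j\big]+C(1-\lambda),$$
evaluated at the unscaled returns of that block. The maximum has mean at most $W(\mathbb Q)$, because a measurable maximizer can be approximated in $L^1$ by continuous rules. The weak laws of large numbers for independent blocks and for bounded martingale differences then give
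$$\log V_T/T\le W(\mathbb Q)+2C(1-\lambda)$$
with probability $1-o(1)$, uniformly in the strategy.

Conditioning on this event multiplies the second moments by at most $1+o(1)$. By the Cauchy–Schwarz inequality, the conditional mean satisfies $\bar\xi\bar\xi^\top\preceq o(1)\Omega_T$. So (9) holds with $\hat\epsilon=(1+\epsilon)/2$ for large $T$. Apply Lemma 2 and let $\lambda\uparrow1$ to obtain $\limsup_TL^*/T\le W(\mathbb Q)$.

**White noise.** If $F\equiv\Sigma$ and $\mathbb Q\in\mathcal S$, the independent process with the same marginal also belongs to $\mathcal S$. Its value of $W$ is $\max_w\mathbb E_{\mathbb Q}\log(1+w^\top r_0)\le W(\mathbb Q)$. Hence $\min_{\mathcal S}W$ does not change if only constant rules are admitted. The proof of the lower bound then produces a fixed-mix strategy. ∎
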